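# Asymptotic prescribed performance control of smooth pure-feedback systems with bounded input – An exact condition on the performance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the memoryless prescribed performance controller keeps its input bounded while its performance functions $\rho_1,\dots,\rho_n$ decay to zero, in infinite or prescribed finite time. The plants are unknown pure-feedback systems of order $n$ with nonvanishing unmatched uncertainties and stable unmodeled dynamics driven by the first two states. The reference has $n$ bounded derivatives, and the $i$th plant equation has $n-i$. For known control directions and regularly decaying performance functions, the input is bounded for every such plant if and only if $\rho_{i+1}=O(\rho_i)$ for $i\le n-1$ and $\rho_{i+2}=o(\rho_i)$ for $i\le n-3$. In particular, a common decay rate works exactly when $n\le3$. The condition remains sufficient for unknown directions if a sign rule is added that switches finitely often and keeps the input continuous. For smooth plants that are linear in the unmeasured states $x_2,\dots,x_n$, output feedback suffices.

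## 1 Introduction

Prescribed performance control (PPC; Bechlioulis and Rovithakis, 2008) and funnel control (Ilchmann et al., 2002) confine the tracking error of an uncertain system within a boundary chosen by the designer. For pure-feedback systems, Bechlioulis and Rovithakis (2014) do so globally with a cascade of static barrier functions. Their law needs no model, estimator or derivative of a virtual control. Its boundaries have positive limits, so a residual error remains.

Much work has gone into removing that error. Lee and Trenn (2019) showed that the boundary may shrink to zero with bounded input when the relative degree is one. Berger et al. (2021) cover arbitrary relative degree by feeding back derivatives of the error. Under unmatched uncertainty these derivatives are unavailable, even if the state is measured. Li and Liu (2018) obtain a prescribed convergence rate for stabilization.

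Other designs add dynamics to the controller. Zhao et al. (2022) use adaptive backstepping, and Cao et al. (2026) combine backstepping with the integral of the sign of the error. Gkesoulis et al. (2026a) describe low-complexity continuous asymptotic PPC as an important open problem. They solve it for matched uncertainty, a known control direction and gains above plant-dependent thresholds.

Golestani et al. (2026) consider unmatched time-varying parameters, uncertain control coefficients and unmodeled dynamics together. They combine dynamic surface control (Swaroop et al., 2000) with a vanishing leakage term in a semi-global design. They leave output feedback with totally unknown control coefficients as an open problem.

The difficulty in this setting is the input. As the accuracy increases, each virtual control becomes an ever steeper function of the state, and the next loop must follow its derivative. Boundedness of that derivative has to be proved. Without further hypotheses it is false (Proposition 1).

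We show that the static cascade of 2014 already solves the problem, provided its boundaries shrink in the right order. The contributions are as follows.

1. Under Assumptions 1–4 and the ordering condition (N), the memoryless law achieves global prescribed performance and zero limiting error with a bounded continuous input (Theorem 1). No gain threshold is involved. A sign rule extends the result to unknown control directions.
2. Among the performance functions of Definition 1, condition (N) is also necessary for the memoryless law. If it fails, a disturbed chain of integrators receives an unbounded input (Theorem 2).
3. For smooth plants that are linear in $x_2,\dots,x_n$, the same guarantees hold under output feedback, with time-varying control coefficients of unknown sign and size (Corollary 1). For this class, this answers the question of Golestani et al. (2026).

Section 2 formulates the problem and Section 3 proves the results. Section 4 gives two examples and Section 5 concludes.

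## 2 Problem Formulation

### 2.1 System dynamics

Fix $n\ge2$ and a horizon $T\in(0,\infty]$. Unless a sequence is specified, limits and the symbols $O$ and $o$ refer to $t\to T$. Consider

$$
\dot\xi=q(t,\xi,x_1,x_2),\qquad \dot x_i=f_i(t,\xi,\bar x_i,x_{i+1}),\quad 1\le i\le n. \tag{1}
$$

Here $\bar x_i=(x_1,\dots,x_i)$, the input is $x_{n+1}=u\in\mathbb R$, and $\xi\in\mathbb R^{n_0}$ is unmeasured. The output is $y=x_1$ and the tracking error is $e=y-y_d$. The unknown maps $q$ and $f_i$ are continuous, and locally Lipschitz in all arguments except $t$.

A *strip* is the product of $[0,T)$ with a bounded set. A map belongs to $\mathcal C^k$ if it is $C^k$ and its partial derivatives of orders $0,\dots,k$ are bounded on every strip. None of the bounds below is known to the controller.

**Assumption 1.** $y_d\in\mathcal C^n$.

**Assumption 2.** Each $g_i=\partial f_i/\partial x_{i+1}$ exists and has constant sign. On every strip, $|g_i|$ is bounded and bounded away from zero. Moreover, $|f_i|\to\infty$ as $|x_{i+1}|\to\infty$, uniformly for $(t,\xi,\bar x_i)$ in any strip.

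**Assumption 3.** $f_i\in\mathcal C^{n-i}$, $q\in\mathcal C^{n-2}$, and $g_{n-1}$ is uniformly continuous on strips.

**Assumption 4.** Along solutions of (1), $\xi$ is bounded on every interval $[0,t^*)$, $t^*\le T$, on which $x_1$ is bounded.

**Remark 1.** The uncertainties need not vanish anywhere and may grow arbitrarily fast in the state. The condition on $g_{n-1}$ is automatic if $f_{n-1}$ is affine in $x_n$. Assumption 4 follows from the input-to-state practical stability assumed by Golestani et al. (2026). Unlike their model, (1) may be nonaffine, but it is triangular and $q$ does not depend on $x_3,\dots,x_n$.

For $T=\infty$, the order $n-i$ in Assumption 3 cannot be lowered for any controller.

**Proposition 1.** *Let $i<n$ and let $\theta$ be continuous and periodic. Add $\theta(t)$ to the $i$th equation of the chain $\dot x_j=x_{j+1}$. If some bounded input gives $x_1(t)\to0$ as $t\to\infty$, then the distributional derivative $\theta^{(n-i)}$ belongs to $L^\infty$.*

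**Proof.** In the sense of distributions, $\theta^{(n-i)}=x_1^{(n)}-u$. Translate this identity by multiples of the period. The translates of $x_1^{(n)}$ tend to zero as distributions. Hence $\theta^{(n-i)}$ is a distributional limit of functions bounded by $\|u\|_\infty$. ∎

**Remark 2.** The plant $\dot x_1=x_2+|\sin t|^{1/2}$, $\dot x_2=u$, with $y_d=0$, satisfies Assumptions 1–4 of Golestani et al. (2026). By Proposition 1, no bounded input makes its error converge to zero. Their Theorem 1 therefore needs an additional hypothesis.

Along any solution of (1) with continuous input, for $1\le i\le k\le n$,

$$
x_i^{(k-i+1)}=G_{ik}f_k+b_{ik},\qquad G_{ik}=g_i\cdots g_{k-1}, \tag{2}
$$

where $G_{ik}$ and $b_{ik}$ are $\mathcal C^{n-k}$ functions of $(t,\xi,\bar x_k)$. This follows by induction on $k$, starting from $G_{ii}=1$ and $b_{ii}=0$. Indeed, the right side of (2) has $x_{k+1}$-derivative $G_{i,k+1}$. In its time derivative, the other partial derivatives are multiplied by $1,q,f_1,\dots,f_k$, which depend only on $(t,\xi,\bar x_{k+1})$.

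### 2.2 Control Objective

Given a boundary $\rho_1>0$ with $\rho_1\to0$, we seek a model-free controller such that

1. the solution exists on $[0,T)$ and $|e(t)|<\rho_1(t)$ throughout;
2. the input is continuous, and the states, virtual controls and input are bounded.

For $T=\infty$, the choice of $\rho_1$ sets both the accuracy reached by a given time and the rate of asymptotic convergence. For $T<\infty$, the error vanishes at the prescribed time $T$, as in Song et al. (2017).

## 3 Main results

### 3.1 Performance Functions

**Definition 1.** Positive $C^n$ functions $\rho_1,\dots,\rho_n$ on $[0,T)$ are *admissible* if $\rho_i^{(l)}\to0$ for $0\le l\le n$ and $\rho_j\dot\rho_i/\rho_i\to0$ for all $i,j$.

The condition that decides boundedness is

$$
\rho_{i+1}=O(\rho_i)\quad(1\le i\le n-1),\qquad \rho_{i+2}=o(\rho_i)\quad(1\le i\le n-3). \tag{N}
$$

**Remark 3.** For $T=\infty$, positive multiples of $e^{-p_it}$ with $p_i>0$ are admissible. For $T<\infty$, so are positive multiples of $(T-t)^{p_i}$ with $p_i>n$. In both families, (N) says that $p_1\le\dots\le p_n$ and that no three of $p_1,\dots,p_{n-1}$ coincide.

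We record two consequences of Definition 1. Put $\bar\rho=\sum_i\rho_i$. Both $\bar\rho$ and its derivative tend to zero, so $\bar\rho=o(T-t)$ if $T<\infty$. Also $\dot\rho_i/\rho_i=o(1/\bar\rho)$. Therefore

$$
\omega(t):=\int_0^t\frac{ds}{\bar\rho(s)}\to\infty,\qquad \log\rho_i=o(\omega). \tag{3}
$$

Next, let $t_\nu\to T$. A limit holds *on windows* if, for each fixed $L$, it holds as $\nu\to\infty$ uniformly for $|t-t_\nu|\le L\bar\rho(t_\nu)$. These intervals lie in $[0,T)$ for large $\nu$. On them $\bar\rho(t)/\bar\rho(t_\nu)\to1$, and hence

$$
\rho_i(t)/\rho_i(t_\nu)\to1\quad\text{on windows}. \tag{4}
$$

The next lemma is the main tool. It places no restriction on signs.

**Lemma 1.** *Let $1\le m\le n$. Let the admissible functions satisfy $\rho_{i+1}=O(\rho_i)$ for $i\le m-1$ and $\rho_{i+2}=o(\rho_i)$ for $i\le m-2$. Fix $w_0\in\mathbb R$, $R>0$, nonzero constants $G_i$, and bi-Lipschitz bijections $\Phi_i$ of $\mathbb R$.*

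*Let $t_\nu\to T$, let $v=v^\nu$ be $C^1$ functions with values in $\mathbb R^m$, and put $w_i=\Phi_i(v_i)$. Suppose that, on windows, $|v|\le R+o(1)$ and*

$$
\frac{d}{dt}(\rho_iv_i)=G_i(w_m-w_{i-1})+o(1),\qquad 1\le i\le m. \tag{5}
$$

*Then $w_i(t_\nu)\to w_0$ for every $i$.*

**Proof.** It suffices to find, within any subsequence, a further one with this property. Put $r_i=\rho_i(t_\nu)$. We may assume that the ratios $r_{i+1}/r_i$, $i<m$, have finite limits. No two consecutive limits are positive. Thus $\{1,\dots,m\}$ splits into consecutive blocks of one or two indices, with a positive limit inside each pair and zero limits between blocks.

By (4), replacing $v_i$ by $\rho_iv_i/r_i$ changes it by $o(1)$. Then (5) becomes

$$
r_i\dot v_i/G_i=w_m-w_{i-1}+o(1).
$$

We show, block by block, that $w_i\to w_0$ uniformly on $|t-t_\nu|\le Lr_i$ for every $L$. Consider a block $\{i,\dots,j\}$, where $j\in\{i,i+1\}$, and assume the claim for the earlier blocks. Use the time $\tau=(t-t_\nu)/r_i$. For $k$ in the block set

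$$
Y_k=\frac{r_kv_k}{r_iG_k}-\frac{r_{j+1}v_{j+1}}{r_iG_{j+1}},
$$

omitting the second term if $j=m$. The subtraction eliminates all faster variables. Locally uniformly in $\tau$,

$$
Y_k'=w_j-w_{k-1}+o(1),\qquad Y_k=\gamma_kv_k+o(1),
$$

with constants $\gamma_k\ne0$, and $w_{i-1}\to w_0$. By the Arzelà–Ascoli theorem, a subsequence of the $v_k$ converges locally uniformly to a solution of

$$
\gamma_kv_k'=w_j-w_{k-1}\quad(i\le k\le j),\qquad w_{i-1}\equiv w_0, \tag{6}
$$

that is defined and bounded on all of $\mathbb R$.

Let $\Lambda=\sum_{k=i}^j\gamma_k\int_0^{v_k}(\Phi_k(z)-w_0)\,dz$. For a single index, $\Lambda'=(w_j-w_0)^2$. For a pair,

$$
\Lambda'=(w_i-w_0)(w_j-w_0)+(w_j-w_0)(w_j-w_i)=(w_j-w_0)^2 .
$$

The only solution of (6) with $w_j\equiv w_0$ is the equilibrium $w_i=w_j=w_0$. By LaSalle's invariance principle, applied in both time directions, our bounded solution tends to this equilibrium as $\tau\to\pm\infty$. The monotone function $\Lambda$ is therefore constant, and the solution is the equilibrium itself. This proves the claim for the block. ∎

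### 3.2 Controller design

Choose smooth increasing diffeomorphisms $K_i:(-1,1)\to\mathbb R$ with $K_i(0)=0$, for example $K_i=\operatorname{artanh}$. Define

$$
\alpha_0=y_d,\qquad s_i=\frac{x_i-\alpha_{i-1}}{\rho_i},\qquad \alpha_i=\beta_i-\sigma_iK_i(s_i),\qquad u=\alpha_n. \tag{7}
$$

**Known directions.** Take $\sigma_i=\operatorname{sgn}g_i$ and $\beta_i=0$. This is the *memoryless law* of Bechlioulis and Rovithakis (2014), now with vanishing boundaries.

**Unknown directions.** Start from $\sigma_i=1$, $\beta_i=0$ and $\mu_i=1+|K_i(s_i(0))|$. Whenever $|K_i(s_i)|$ reaches $|\beta_i|+\mu_i$, apply

$$
(\sigma_i,\beta_i,\mu_i)\mapsto\big(-\sigma_i,\ \beta_i-2\sigma_iK_i(s_i),\ \mu_i+1\big). \tag{8}
$$

This switch leaves $\alpha_i$, and hence every $s_j$, unchanged. The new offset has modulus at least $|K_i(s_i)|$, so the new threshold is strictly above the current value.

We require $|s_i(0)|<1$. For any initial state, this is arranged by scaling $\rho_1,\dots,\rho_n$ in turn using the initial measurements. Scaling affects neither admissibility nor (N), so the results are global in the usual sense of PPC.

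**Lemma 2.** *Consider a closed-loop solution on $[0,t^*)$, $t^*\le T$, with all $|s_j|<1$. If $\xi$, $\bar x_i$ and $\dot\alpha_{i-1}$ are bounded, then loop $i$ switches finitely often and $s_i$ stays in a compact subset of $(-1,1)$.*

**Proof.** We have

$$
\rho_i\dot s_i=f_i(t,\xi,\bar x_i,x_{i+1})-\dot\alpha_{i-1}-\dot\rho_is_i, \tag{9}
$$

and $x_{i+1}-\alpha_i$ is bounded. By Assumption 2, there is $R>0$ such that $\dot s_i$ has the sign of $g_i\alpha_i$ whenever $|\alpha_i|\ge R$.

If $\sigma_i=\operatorname{sgn}g_i$, then $|s_i|$ decreases whenever $|K_i(s_i)|\ge|\beta_i|+R$. This settles the memoryless case. Under (8), it shows that a phase with the correct sign and $\mu_i>R$ never ends. Since the signs alternate, there are finitely many switches. The last threshold then bounds $|K_i(s_i)|$. ∎

**Theorem 1.** *Consider (1) under Assumptions 1–4, with admissible performance functions and $|s_i(0)|<1$. For either version of (7), the following hold.*

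1. *The solution exists on $[0,T)$, the input is continuous, and $|e(t)|<\rho_1(t)$.*
2. *If (N) holds, then $\xi$, $x$, the $\alpha_i$ and $u$ are bounded, there are finitely many switches, and $e^{(l)}\to0$ for $0\le l\le n-1$.*
3. *Suppose in addition that all smoothness orders in Assumptions 1 and 3 are raised by one, and that $\rho_n=o(\rho_{n-2})$ if $n\ge3$. Then $e^{(n)}\to0$ as well.*

**Proof.** 1) Let $[0,t^*)$ be the maximal interval on which the solution exists with all $|s_i|<1$ and locally finitely many switches. On it $x_1$, and hence $\xi$, is bounded.

Suppose $t^*<T$. Then every $\rho_i$ is bounded away from zero on $[0,t^*)$. Lemma 2 bounds $\alpha_1$ and $x_2$, and (9) then bounds $\dot\alpha_1$. Repeat this for $i=2,\dots,n$. There are finitely many switches, and the state has a limit at $t^*$ with all $|s_i|<1$. The solution can thus be continued, a contradiction.

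2) We prove the following statement by induction on $m$.

$(P_m)$: Loops $1,\dots,m$ switch finitely often, $s_1,\dots,s_m$ stay in a compact subset of $(-1,1)$, and $s_i^{(l)}$ is bounded near $T$ whenever $i+l\le m$.

Lemma 2 gives $(P_1)$. Assume $(P_m)$ with $m<n$, and work on an interval $[t_0,T)$ after the last switch of these loops. There $s_1,\dots,s_m$ have the smoothness $s_i\in C^{n+1-i}$, by (2) and (7). The vector $\bar x_{m+1}$ is bounded, so $\xi$ and $\bar x_m$ are Lipschitz in $t$.

Let $k\in\{m,m+1\}$ and put $V_i=s_i^{(k-i)}$ for $1\le i\le m$. Differentiate $\rho_is_i=x_i-\alpha_{i-1}$ a total of $k-i+1$ times. Leibniz's rule, Definition 1, $(P_m)$ and (2) give

$$
\frac{d}{dt}(\rho_iV_i)=G_{ik}f_k+b_{ik}-a_{i-1}V_{i-1}-c_{ik}+o(1)(1+|V_i|). \tag{10}
$$

Here $a_i=-\sigma_iK_i'(s_i)$ is bounded and bounded away from zero. For $i=1$, the term $a_0V_0$ is absent and $c_{1k}=y_d^{(k)}$. For $i\ge2$, $c_{ik}$ is a smooth function of $s_{i-1},\dots,s_{i-1}^{(k-i)}$.

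*Step 1: $e^{(m)}\to0$, and $\alpha_m$ varies slowly.* Take $k=m$. Then $V$ is bounded and $V_m=s_m$. By $(P_m)$ and $m<n$, the coefficients $G_{im},b_{im},a_{i-1},c_{im}$ are bounded and Lipschitz in $t$. Also $f_m=F(t,s_m)+o(1)$, where

$$
F(t,s)=f_m\big(t,\xi(t),\bar x_m(t),\beta_m-\sigma_mK_m(s)\big).
$$

On a compact interval containing the range of $s_m$, the function $F$ is uniformly Lipschitz in $t$ and uniformly bi-Lipschitz in $s$.

Given any $t_\nu\to T$, pass to a subsequence along which the coefficients at $t_\nu$ converge and $F(t_\nu,\cdot)$ converges uniformly. Extend the limit of $F$ to a bi-Lipschitz bijection $\Phi_m$ of $\mathbb R$. The same limits hold on windows. Thus (10) has the form (5) with $v=V$ and, using the limiting values,

$$
G_i=G_{im},\qquad w_0=\frac{c_{1m}-b_{1m}}{G_{1m}},\qquad \Phi_{i-1}(z)=\frac{a_{i-1}z+c_{im}-b_{im}}{G_{im}}\quad(2\le i\le m).
$$

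Lemma 1 gives $w_m(t_\nu)\to w_0$. By (2), this means $e^{(m)}(t_\nu)\to0$. The sequence was arbitrary, so $e^{(m)}\to0$.

It follows that $F(t,s_m(t))$ differs by $o(1)$ from the Lipschitz function $(y_d^{(m)}-b_{1m})/G_{1m}$. Since $F$ is bi-Lipschitz in $s$,

$$
|s_m(t)-s_m(t')|\le C|t-t'|+o(1)\qquad(t,t'\to T). \tag{11}
$$

The same estimate holds for $\alpha_m$.

*Step 2: one more derivative is bounded.* Take $k=m+1$, so that now $V_i=s_i^{(m+1-i)}$. By $(P_m)$, the terms $b_{ik}$ and $c_{ik}$ are bounded. Leibniz's rule also gives the preliminary estimate

$$
\rho_iV_i=x_i^{(m+1-i)}-\alpha_{i-1}^{(m+1-i)}+O(1)=O(1). \tag{12}
$$

The term $f_{m+1}$ in (10) is not yet known to be bounded. To remove it, put

$$
\Delta=f_m(t,\xi,\bar x_m,x_{m+1})-f_m(t,\xi,\bar x_m,\alpha_m),\qquad \tilde g=g_m(t,\xi,\bar x_m,\alpha_m).
$$

Then $\Delta=O(\rho_{m+1})$ and $\dot\Delta=g_mf_{m+1}-\tilde ga_mV_m+O(1)$. Define $U_i=V_i-G_{im}\Delta/\rho_i$. By (N), $U_i=V_i+O(1)$. Since $G_{i,m+1}=G_{im}g_m$ and $\dot G_{im}$ is bounded, (10) becomes

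$$
\frac{d}{dt}(\rho_iU_i)=G_{im}\tilde ga_mU_m-a_{i-1}U_{i-1}+O(1)+o(1)|U|. \tag{13}
$$

Suppose $U$ is unbounded. By (3) and (12), $|U|\le e^{o(\omega)}$. For each positive integer $\nu$, the function $|U|e^{-\omega/\nu}$ therefore attains its maximum over $[t_0,T)$ at some $t_\nu$. These maxima tend to infinity, so $M_\nu=|U(t_\nu)|\to\infty$ and $t_\nu\to T$.

Put $v=U/M_\nu$. On windows,

$$
|v(t)|\le e^{(\omega(t)-\omega(t_\nu))/\nu}=1+o(1).
$$

By Step 1 and the uniform continuity of $g_m$ on strips, along a subsequence $G_{im}$, $a_i$ and $\tilde g$ converge on windows to nonzero constants. Divided by $M_\nu$, equation (13) has the form (5) with $w_0=0$ and invertible linear maps $\Phi_i$. Lemma 1 gives $v(t_\nu)\to0$, which contradicts $|v(t_\nu)|=1$. Hence $V$ is bounded.

*Step 3: the next loop.* In particular, $\dot\alpha_m=a_mV_m$ is bounded. Lemma 2 applies to loop $m+1$, and with Step 2 this proves $(P_{m+1})$.

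Finally, $(P_n)$ gives boundedness and finite switching, and Step 1 gives the stated limits.

3) The additional hypotheses make Step 1 valid for $m=n$. ∎

**Remark 4.** By (2), statement 3 means that $u$ approaches the input that an exact model would use to impose $y^{(n)}=y_d^{(n)}$. The law (7) achieves this without any derivative of $y_d$ or of a virtual control. For a single loop, a related differentiating property was shown by Gkesoulis et al. (2026b).

**Remark 5.** Several ingredients are classical. They include time-scale separation (Kokotović et al., 1986), rescaling at a near-maximum (Gidas and Spruck, 1981) and threshold-triggered sign changes (Miller and Davison, 1991). For the polynomial $\sum_j\rho_1\cdots\rho_j\lambda^j$, the ratios $\rho_{i+2}/\rho_i$ are the coefficient quotients in the stability test of Lipatov and Sokolov (1978). The last quotient, $\rho_n/\rho_{n-2}$, is absent from (N) because the last loop is handled by its barrier alone.

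### 3.3 Necessity of the ordering condition

**Theorem 2.** *Let admissible performance functions violate (N), and fix any $K_1,\dots,K_n$ as above. Then there are constants $g_i>0$, an index $0\le p\le n-2$, and smooth functions $\theta,d$, with $d,\theta,\dots,\theta^{(n-p-1)}$ bounded, such that the memoryless law generates an unbounded input on*

$$
\dot x_i=g_ix_{i+1}+\mathbf 1_{\{i=p+1\}}\theta(t)+\mathbf 1_{\{i=n\}}d(t),\qquad x(0)=0,\quad y_d=0. \tag{14}
$$

*Consequently, the memoryless law has a bounded input for all plants and references satisfying Assumptions 1–4, and all initial states with $|s_i(0)|<1$, if and only if (N) holds.*

**Proof.** *Step 1: choice of a time scale.* Choose $t_\nu\to T$ such that the numbers $r_i=\rho_i(t_\nu)$ satisfy one of two alternatives: $r_{i+1}/r_i\to\infty$ for some $i$, or $\liminf r_{i+2}/r_i>0$ for some $i\le n-3$.

Put $\pi_0=1$ and $\pi_j=r_1\cdots r_j$. Let $\log h_i$ be the slope on $[i-1,i]$ of the least concave majorant of $j\mapsto\log\pi_j$. Then $\max_jr_j\ge h_1\ge\dots\ge h_n$. Pass to a subsequence along which the vertices of the majorant have fixed indices and, for each $h\in\{h_1,\dots,h_n\}$, the limits

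$$
\varepsilon_j=\lim_\nu\frac{\pi_jh^{-j}}{\Pi},\qquad \Pi=\max_{0\le k\le n}\pi_kh^{-k},
$$

exist. Let $J=\{j:\varepsilon_j>0\}$. For $h=h_i$, this set contains the endpoints of the linear piece over $[i-1,i]$. So it contains an index at most $i-1$ and an index at least $i$.

We claim that some $h=h_i$ satisfies one of the following:

- (a) $J\setminus\{n\}$ has a gap or has at least four elements;
- (b) $n\in J$ and $n-1\notin J$.

Otherwise each $J$ is an interval of integers, and the one belonging to $h_i$ contains $i-1$ and $i$. Then $r_i/h_i$ has a positive finite limit for every $i$. Thus $r_{i+1}=O(r_i)$, which excludes the first alternative. The second alternative makes $r_i,r_{i+1},r_{i+2}$ all comparable to $h_i$. Then $\{i-1,\dots,i+2\}\subset J\setminus\{n\}$, which is (a). This proves the claim.

*Step 2: choice of the plant.* Fix such an $h$. Put $p=\min J\le n-2$ and $N=n-p$. Define

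$$
C_j=\frac{\varepsilon_j}{K_1'(0)\cdots K_j'(0)}\quad(j<n),\qquad C_n=\frac{\varepsilon_n}{K_1'(0)\cdots K_{n-1}'(0)},\qquad \gamma=\frac{C_n}{C_p}.
$$

Choose positive gains with $g_n=1$ and $g_{p+1}\cdots g_j=C_j/C_p$ for all $j\in J\setminus\{n\}$. Set

$$
G=g_{p+1}\cdots g_{n-1},\qquad E(\lambda)=\sum_{j\in J\setminus\{n\}}\lambda^{j-p}.
$$

Call a smooth pair $(\theta,d)$ *allowed* if $|d|\le1$ and $|\theta^{(l)}|\le A$ for $0\le l\le N-1$. The constant $A$ is specified below and depends only on $N$, $E$ and $\gamma$.

*Step 3: a uniform bound.* Suppose that every allowed pair gives a bounded input. We claim that there are $t_0<T$, $M>0$ and an allowed *base pair* vanishing on $[t_0,T)$ with the following property: $|u|\le M$ for every compactly supported allowed pair that agrees with the base pair on $[0,t_0]$.

If not, start from the zero pair and extend it repeatedly. Let the $k$th extension produce $|u|>k$ at some time. Then move $t_0$ beyond that time and beyond the support, in such a way that $t_0\to T$. The limiting pair is allowed, and by causality its input is unbounded. This proves the claim.

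Along the base solution, for $t>t_0$, the derivative $x_1^{(n)}$ is bounded and $|x_1|<\rho_1$. Hence $x\to0$. For $T=\infty$ this is the Landau–Kolmogorov inequality. For $T<\infty$ it follows from Taylor's formula at $T$, since $\rho_1=o((T-t)^n)$.

*Step 4: a limit problem.* Fix $L\ge3$ and $\Theta,D\in C_c^\infty(0,L)$, with $|D|\le1$ and $|\Theta^{(l)}|\le A$ for $0\le l\le N$. Put $\tau=(t-t_\nu)/h$, and add $(h^{N-1}\Theta'(\tau),D(\tau))$ to the base pair. For large $\nu$ the result is allowed, so its input is also bounded by $M$.

Let $\delta$ denote the difference between the perturbed and base solutions, and put $Y_j=\delta x_j/h^{n+1-j}$. Then $Y(0)=0$ and

$$
Y_j'=g_jY_{j+1}+\mathbf 1_{\{j=p+1\}}\Theta'\quad(j<n),\qquad Y_n'=\delta u+D.
$$

Thus $Y$ is uniformly bounded and uniformly Lipschitz on $[0,L]$. For $i<n$, both solutions have $\alpha_i=x_{i+1}-\rho_{i+1}s_{i+1}\to0$ on this interval. Hence $\delta s_i=-\kappa_i\delta\alpha_i$, with $\kappa_i\to1/K_i'(0)$ uniformly.

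The relations $\rho_i\delta s_i=\delta x_i-\delta\alpha_{i-1}$ telescope to

$$
\sum_{j=0}^{n-1}\Big(\prod_{i\le j}\rho_i\kappa_i\Big)\delta x_{j+1}=\Big(\prod_{i<n}\rho_i\kappa_i\Big)\rho_n\delta s_n.
$$

Divide by $h^n\Pi C_p$ and use (4). With $Z=Y_{p+1}-\Theta$ and $\partial=d/d\tau$, the choice of gains gives

$$
E(\partial)Z+\Theta=\gamma\,\delta s_n+o(1),\qquad Z^{(N)}=G(\delta u+D). \tag{15}
$$

A subsequence of the functions $Z$ converges in $C^{N-1}[0,L]$. Denote the limit again by $Z$, and put $\mathbf Z=(Z,\dots,Z^{(N-1)})$. Then

$$
\mathbf Z(0)=0,\qquad |E(\partial)Z+\Theta|\le2\gamma,\qquad |Z^{(N)}|\le G(2M+1). \tag{16}
$$

On any unit interval, $Z$ is a polynomial of degree less than $N$ plus a remainder that is uniformly bounded in $C^{N-1}$. The operator $E(\partial)$ has order at most $N-1$, and it is invertible on such polynomials because $E(0)=1$. So (16) implies

$$
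|\mathbf Z(\tau)|\le B\quad\text{on }[0,L], \tag{17}
$$

with $B$ independent of $L$, $\Theta$ and $D$. We contradict (17) in each case.

*Case (a).* The polynomial $E$ has a root $\lambda=\lambda'+\mathrm i\lambda''$ with $\lambda'\ge0$. If there is a gap, this holds because a Hurwitz polynomial has no missing coefficient. Otherwise $E(\lambda)=1+\dots+\lambda^k$ with $k\ge3$, and $e^{2\pi\mathrm i/(k+1)}$ is such a root. Put

$$
c=\inf_{L\ge3}\frac{\int_1^{L-1}e^{-\lambda'\tau}\cos^2(\lambda''\tau)\,d\tau}{\int_0^Le^{-\lambda'\tau}\,d\tau}.
$$

The quotient is continuous and positive, with a positive limit as $L\to\infty$. Hence $c>0$.

Take $D=0$ and $\Theta=c^{-1}(1+2\gamma)\chi(\tau)\cos(\lambda''\tau)$. Here $\chi\in C_c^\infty(0,L)$ is nonnegative, equals $1$ on $[1,L-1]$, and has $C^N$ norm bounded independently of $L$. This choice fixes $A$.

Write $E(z)=(z-\lambda)E_1(z)$ and $\zeta=E_1(\partial)Z$. By (16) and (17), $\zeta(0)=0$, $|\zeta'-\lambda\zeta+\Theta|\le2\gamma$, and $|\zeta|\le B'$ with $B'$ independent of $L$. Integration gives

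$$
B'e^{-\lambda'L}\ge-\operatorname{Re}\big(e^{-\lambda L}\zeta(L)\big)\ge\int_0^Le^{-\lambda'\tau}\big(\Theta\cos(\lambda''\tau)-2\gamma\big)d\tau\ge\int_0^Le^{-\lambda'\tau}d\tau .
$$

Thus $B'\ge L$ for every $L$, which is impossible.

*Case (b).* Now $\gamma>0$ and $\deg E\le N-2$. Take $A=1$ and $\Theta=0$. Let $\bar K$ be a bounded Lipschitz function on $\mathbb R$ that agrees with $K_n$ where $|K_n|\le M$. With $s_n$ taken from the base solution, define

$$
\Psi_\nu(\tau,z)=\bar K\big(s_n(t_\nu+h\tau)\big)-\bar K\big(s_n(t_\nu+h\tau)+z\big).
$$

Then $\delta u=\Psi_\nu(\tau,\delta s_n)$. The functions $\Psi_\nu$ are uniformly bounded, uniformly Lipschitz in $z$, and independent of $D$.

Pass to a subsequence along which $\Psi_\nu(\cdot,z)$ converges weak-* on bounded intervals for every rational $z$, and hence for every $z$. The limit $\Psi$ is bounded, measurable in $\tau$ and Lipschitz in $z$. By (15), $\delta s_n$ converges uniformly to $E(\partial)Z/\gamma$. Approximating this function by step functions, we can pass to the limit and obtain

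$$
Z^{(N)}=G\big[\Psi(\tau,E(\partial)Z/\gamma)+D\big],\qquad \mathbf Z(0)=0. \tag{18}
$$

The solution of (18) is unique and depends continuously on $D\in L^1$. So (17) holds for all measurable $D$ with $|D|\le1$. Let $\mathcal R_L$ be the closure of the set of values $\mathbf Z(L)$ obtained in this way. It lies in the ball of radius $B$.

The right side of (18) does not depend on $Z^{(N-1)}$, so the associated vector field on $\mathbb R^N$ is divergence-free. By Liouville's theorem, after mollifying $\Psi$ in $z$, the flow map $S_L$ from time $L$ to time $L+1$ with $D=0$ preserves volume.

Take a solution with $D=0$ on $[L,L+1]$, and a vector $z\in\mathbb R^N$. Add the Hermite polynomial whose derivatives of orders $0,\dots,N-1$ vanish at $L$ and equal $z$ at $L+1$. The sum solves the differential equation in (18) with some $|D|\le C|z|$, where $C$ is independent of $L$. Therefore

$$
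\mathcal R_{L+1}\supset S_L(\mathcal R_L)+\{z:|z|\le1/C\}.
$$

Adding a ball to a nonempty compact set increases its volume by at least half the volume of the ball, as one sees at a supporting hyperplane. The volume of $\mathcal R_L$ thus tends to infinity along the integers, contradicting (17).

In both cases some allowed pair gives an unbounded input. The plant (14) satisfies Assumptions 1–4, so the equivalence follows from Theorem 1. ∎

**Remark 6.** Case (a) is a resonant or unstable mode of the virtual loops. Case (b) is a loss of damping in the last loop. The link between volume preservation and large reachable sets goes back to Lobry (1974).

### 3.4 Output feedback

Consider

$$
\dot\xi=q(t,\xi,y),\qquad \dot x_i=g_i(t)x_{i+1}+\sum_{j=2}^ia_{ij}(t)x_j+\phi_i(t,\xi,y). \tag{19}
$$

We use the input filter $\dot\eta_i=-\eta_i+\eta_{i+1}$ for $2\le i\le n$, with $\eta_{n+1}=u$. Ilchmann et al. (2007) and Schaa and Berger (2026) use such filters for nonvanishing boundaries and a constant high-frequency gain.

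**Corollary 1.** *Let the data of (19) belong to $\mathcal C^k$ for every $k$, let $\inf_t|g_i(t)|>0$, and let Assumptions 1 and 4 hold. Apply (7)–(8) with $\eta_2,\dots,\eta_n$ in place of $x_2,\dots,x_n$, using admissible performance functions that satisfy (N) and $|s_i(0)|<1$. This controller measures only $e$ and achieves the objective of Section 2.2, whatever the signs and sizes of the $g_i$.*

**Proof.** Write the filter as $\dot\eta=H\eta+bu$, with $H$ Hurwitz. Define the vectors

$$
L_n=\frac{b}{g_n},\qquad L_{j-1}=\frac{1}{g_{j-1}}\Big(HL_j-\dot L_j-\sum_{i\ge j}a_{ij}L_i\Big),\quad j=n,\dots,2.
$$

They are bounded together with all their derivatives. For $\zeta=\eta-\sum_{j=1}^nL_jx_j$, differentiation gives

$$
\dot\zeta=H\zeta+(HL_1-\dot L_1)y-\sum_iL_i\phi_i(t,\xi,y).
$$

Hence $(\xi,\zeta)$ is bounded whenever $y$ is.

Index vector entries by $2,\dots,n$. By the recursion, $[L_2,\dots,L_n]$ is lower triangular with diagonal entries $1/(g_j\cdots g_n)$. So $x$ is a linear function of $(y,\eta,\zeta)$ with bounded coefficients, and

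$$
\dot y=g_1\cdots g_n\big(\eta_2-\zeta_2-(L_1)_2\,y\big)+\phi_1(t,\xi,y).
$$

The system with state $(y,\eta_2,\dots,\eta_n)$ and unmodeled state $(\xi,\zeta)$ thus has the form (1) and satisfies Assumptions 1–4. Theorem 1 applies. ∎

**Remark 7.** The signals are bounded, but the gains $1/\rho_i$ are not, and exact measurements are assumed. The proofs give no numerical bound on $u$. For $T<\infty$, nothing is asserted after time $T$.

## 4 Illustrative examples

Both examples follow from the proofs above. No numerical simulations are reported.

**Example 1.** Consider

$$
\begin{aligned}
\dot\xi&=-\xi+x_1^2,\\
\dot x_1&=\gamma_1(t)(x_2+x_2^3)+\theta_1(t)e^{x_1}+\xi,\\
\dot x_2&=\gamma_2(t)x_3+\theta_2(t)+\xi x_2^2,\\
\dot x_3&=\gamma_3(t)u+\theta_3(t)x_3^2,
\end{aligned}
$$

with unknown $\gamma_i,\theta_i\in\mathcal C^{3-i}$, $\inf_t\gamma_i>0$ and $y_d\in\mathcal C^3$. Take $\alpha_i=-\operatorname{artanh}s_i$ and $\rho_i=c_ie^{-t}$, with the $c_i$ chosen so that $|s_i(0)|<1$. Since $n=3$, condition (N) holds. Theorem 1 gives $|e(t)|<c_1e^{-t}$ and $\dot e,\ddot e\to0$, with bounded states and input.

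**Example 2.** Apply the same barriers to four integrators with unit gains, and take $\rho_i=e^{-t}$ for all $i$. In the proof of Theorem 2, $p=0$ and $E(\lambda)=(1+\lambda)(1+\lambda^2)$. Case (a) applies and does not use $d$. So some disturbance of class $\mathcal C^3$ in the first equation makes the input unbounded, although $|e(t)|<e^{-t}$ throughout. Changing the decay rates from $(1,1,1,1)$ to $(1,1,2,2)$ gives a bounded input for every fourth-order plant satisfying Assumptions 1–4.

## 5 Conclusion

For pure-feedback systems satisfying Assumptions 1–4, asymptotic or prescribed-time tracking with prescribed performance needs neither adaptation nor derivative filters. With known directions and admissible boundaries, the memoryless barrier cascade has a bounded input on the whole class exactly when (N) holds. Finitely many sign changes handle unknown directions, and a linear input filter gives output feedback for the class (19). Explicit input bounds, the effect of measurement noise, and output feedback for plants that are nonlinear in $x_2,\dots,x_n$ are left open.
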